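# A short proof of finite sample identification error bounds for bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikiriakos, Strässer, Allgöwer and Iannelli derive end-to-end guarantees for data-driven control of bilinear systems from a theorem that bounds the least-squares error of each system matrix, both a priori and in terms of the observed data. We give a short, self-contained proof of this theorem with all of its constants, burn-in times and failure probabilities. One argument covers the linear and the affine experiments, and it needs no covering, no martingale and no quoted concentration inequality. The a priori bounds require isotropic sampling, a condition that the original proof uses without stating it. We show that they can fail otherwise and prove a version for every nondegenerate covariance.

## 1 Introduction

A robust controller designed for an identified model is only as reliable as the error bound that accompanies the model. For bilinear systems with sub-Gaussian noise, such bounds were obtained by Chatzikiriakos et al. (2024), referred to below as CSAI. By holding the input constant, they reduce the identification to one linear and several affine regressions. Their main identification result (CSAI, Theorem 8) bounds the error of each system matrix and supplies the hypothesis of their controller designs. Most of its proof is spent on the affine regressions (CSAI, Theorem 5), in which one coordinate of the regressor is deterministic.

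**Related works.** The proof in CSAI follows Dean et al. (2020) and Matni and Tu (2019). It estimates the Gram matrix and the regressor–noise cross term, and it splits each according to the random and deterministic coordinates. This leads to two auxiliary maximizations and four concentration events, which are controlled by three results based on coverings of the sphere.

We know of no other proof of the theorem with its constants, but its rate can be assembled from the literature. The standard route, which goes back to Lai and Wei (1982), separates the smallest eigenvalue of the Gram matrix from a self-normalized noise term. The latter is bounded by a martingale inequality and a covering; see Ziemann et al. (2023), the bilinear tutorial of Sattar et al. (2026), and the discussion in Simpson et al. (2026). For regressors independent of the noise, it is the projected noise studied by Bunea et al. (2011) and used for Gaussian noise in CSAI, Lemma 7. For the Gram matrix, Ghosh et al. (2019, proof of Lemma 18) absorb a constant regressor by multiplying it with a random sign, and then invoke a covariance concentration theorem. Such theorems are usually proved by a second covering and Bernstein's inequality (Vershynin, 2012).

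Coverings can be avoided by the PAC-Bayesian method (Audibert and Catoni, 2011; Oliveira, 2016). Closest to our argument is Zhivotovskiy (2024, Proposition 2), who applies entropy duality to a pair of vectors drawn from nested balls. The constant stated there is too large for the burn-in times considered here.

**Contribution.** We prove CSAI, Theorem 8, together with its components (Theorems 4 and 5 and Corollary 6 there), from two lemmas of a few lines each. We keep the standard error decomposition and simplify in three places.

1. The distribution of the regressor enters only through squares. A bound on the even part of its moment generating function therefore suffices, and the constant coordinate needs no separate treatment.
2. A single application of Jensen's inequality passes from quadratic forms to spectral norms, for the noise and the Gram matrix alike. In dimension $k$ it costs a factor $4^k$, compared with $9^k$ for the usual net, and crude estimates then suffice for the stated constants.
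3. The data-dependent bound follows from the same noise estimate as the a priori bound, by the inequality of arithmetic and geometric means. No separate estimate of the cross term is needed.

The first point uses the computation of Ghosh et al. (2019). The second is a one-vector form of the nested-ball argument of Zhivotovskiy (2024), without entropy duality. We also use Gaussian averaging as in Hsu et al. (2012). These ideas are due to their authors, and our contribution is the resulting proof.

**Outline.** Section 2 describes the experiments and the assumptions. Section 3 proves the error bounds, and Section 4 concludes. The two lemmas are proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $[B]_i$ for the $i$-th column or entry of $B$. We write $y\sim\mathrm{subG}_k(\sigma^2)$ if $\mathbb E\,e^{a^\top y}\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\mathbb R^k$. This implies $\mathbb Ey=0$ and $\mathbb E\,yy^\top\preceq\sigma^2I$. An error bound with denominator zero is read as $+\infty$.

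## 2 Problem setup

Consider the system

$$x_+=Ax+B_0u+\sum_{i=1}^{n_u}[u]_i(B_i-A)x+w$$

with state $x\in\mathbb R^{n}$, input $u\in\mathbb R^{n_u}$ and unknown matrices $A,B_0,\dots,B_{n_u}$. Experiment $0$ applies $u=0$, and experiment $i\ge1$ applies the $i$-th unit vector. The resulting dynamics are

$$\mathcal S_0:\ x_+=Ax+w,\qquad\quad \mathcal S_i:\ x_+=B_ix+[B_0]_i+w .$$

Experiment $i$ yields $T_i$ pairs $(x^{(\ell)},x_+^{(\ell)})$, from which the parameters of $\mathcal S_i$ are estimated by ordinary least squares (OLS).

**Assumption 1.** In each experiment, the states $x^{(\ell)}\sim\mathrm{subG}_n(\sigma_x^2)$ are i.i.d. The noise vectors $w^{(\ell)}\sim\mathrm{subG}_n(\sigma_w^2)$ are i.i.d. and independent of the states. Here $\sigma_x,\sigma_w>0$.

For the a priori bounds only, we also use the excitation condition

$$\mathbb E\,x^{(\ell)}x^{(\ell)\top}\succeq\kappa\,\sigma_x^2I,\qquad \kappa\in(0,1]. \tag{1}$$

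The case $\kappa=1$ is isotropic sampling with covariance $\sigma_x^2I$.

**Remark 2.** Assumption 2 of CSAI mentions neither (1) nor the independence of noise and states, but their proof uses both. Independence underlies their Proposition 15. The proof of their Proposition 16 takes each normalized marginal to have second moment one, which is (1) with $\kappa=1$.

Neither condition can simply be dropped. If $w=x$, then $\hat A-A=I$ whenever the estimate is unique. For (1), take $n=2$, $T_i\ge3$, standard Gaussian noise and $x=(g_1,\sqrt\kappa\,g_2)$ with $g\sim\mathcal N(0,I)$. The smallest variance proxy of $x$ is $1$ for every $\kappa\in(0,1]$. The second column of $\hat A-A$, or of $\hat B_i-B_i$, equals $\kappa^{-1/2}$ times its almost surely nonzero value at $\kappa=1$. Hence no a priori bound holds uniformly in $\kappa$.

## 3 Finite sample identification error bounds

Fix an experiment $i$ and drop its index. Define the regressor, the parameter and the dimension by

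$$
\begin{aligned}
z&=x/\sigma_x, &\Theta&=\sigma_xA, & d&=n &&\text{if } i=0,\\
z&=(x/\sigma_x,\,1), &\Theta&=\big[\,\sigma_xB_i\ \ [B_0]_i\,\big], & d&=n+1 &&\text{if } i\ge1,
\end{aligned}
$$

so that $x_+=\Theta z+w$ in both cases. Let $Z\in\mathbb R^{T\times d}$ and $W\in\mathbb R^{T\times n}$ have the rows $z^{(\ell)\top}$ and $w^{(\ell)\top}/\sigma_w$, and set

$$M=Z^\top Z,\qquad \lambda=\lambda_{\min}(M),\qquad \Delta=(\hat\Theta-\Theta)^\top/\sigma_w,\qquad K=4^n2^d .$$

The matrix $M$ is the matrix $M_i$ of CSAI.

Both regressors satisfy

$$\mathbb E\cosh(a^\top z)\le e^{\|a\|^2/2}\quad\text{for all }a. \tag{2}$$

For $i=0$ this is immediate. For $i\ge1$, write $a=(a_1,a_2)\in\mathbb R^n\times\mathbb R$. Then

$$\mathbb E\cosh(a_1^\top x/\sigma_x+a_2)\le e^{\|a_1\|^2/2}\cosh a_2\le e^{\|a\|^2/2}.$$

The probabilistic arguments below make no further distinction between the two cases.

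For a fixed unit vector $v\in\mathbb R^d$, put $q_\ell=\frac38(v^\top z^{(\ell)})^2$. These variables are i.i.d. and nonnegative. By (2) and Lemma 7 (Appendix A), applied with the projector $vv^\top$,

$$\mathbb E\,e^{q_\ell}\le2,\qquad\text{and by definition}\qquad \sum_{\ell=1}^Tq_\ell=\tfrac38\,v^\top Mv. \tag{3}$$

The noise enters through the following estimate alone.

**Proposition 3.** *Under Assumption 1,*

$$\mathbb E\Big[\exp\big(\tfrac3{16}\lambda\|\Delta\|^2\big)\,\Big|\,Z\Big]\le K. \tag{4}$$

**Proof.** Condition on $Z$, and let $\Pi$ be the orthogonal projector onto its column space, whose dimension is at most $d$. Least squares projects the observations onto this space, so $Z\Delta=\Pi W$. Therefore

$$\lambda\|\Delta\|^2\le\|Z\Delta\|^2=\|W^\top\Pi W\|.$$

For a unit vector $v\in\mathbb R^n$, the entries of $Wv$ are independent and $\mathrm{subG}_1(1)$, so $Wv\sim\mathrm{subG}_T(1)$. Lemma 7 gives $\mathbb E\big[\exp(\frac38v^\top W^\top\Pi Wv)\mid Z\big]\le2^d$. Now apply Lemma 8 (Appendix A) to $S=\frac38W^\top\Pi W$. $\square$

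### 3.1 A priori identification error bounds

An a priori bound follows from (4) once $\lambda$ is bounded from below.

**Theorem 4.** *Let Assumption 1 and (1) hold, and fix $\eta\in(0,1)$. If $T\ge128\,\kappa^{-2}\log(4^{d+1}/\eta)$, then, with probability at least $1-\eta$,*

$$\|\Delta\|^2\le\frac{320}{3}\,\frac{\log(2K/\eta)}{\kappa T}.$$

**Proof.** For $|t|\le1$ and $q\ge0$, the exponential series gives $e^{tq}\le1+tq+t^2(e^q-1)$. With (3), this yields

$$\mathbb E\,e^{tq_\ell}\le1+t\,\mathbb Eq_\ell+t^2\le e^{t\,\mathbb Eq_\ell+t^2}.$$

Let $t\in(0,1]$ and $S=\frac{3t}8(M-\mathbb EM)$, so that $v^\top Sv=t\sum_\ell(q_\ell-\mathbb Eq_\ell)$. Independence and $e^{|s|}\le e^s+e^{-s}$ give $\mathbb E\,e^{|v^\top Sv|}\le2e^{t^2T}$ for each unit vector $v$. By Lemma 8,

$$\mathbb E\exp\big(\tfrac{3t}{16}\|M-\mathbb EM\|\big)\le2\cdot4^d\,e^{t^2T}. \tag{5}$$

Since $x$ is centered, (1) implies $\mathbb EM\succeq\kappa TI$. Thus $\lambda<\kappa T/20$ forces $\|M-\mathbb EM\|>19\kappa T/20$. Choose $t=57\kappa/640$, for which $\frac{3t}{16}\cdot\frac{19\kappa}{20}=2t^2$ and $t^2\ge\kappa^2/128$. Markov's inequality applied to (5) gives

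$$\mathbb P[\lambda<\kappa T/20]\le2\cdot4^d\,e^{-\kappa^2T/128}\le\eta/2 .$$

Applied to (4), it gives

$$\mathbb P\big[\lambda\|\Delta\|^2>\tfrac{16}3\log(2K/\eta)\big]\le\eta/2.$$

The claim holds outside these two events. $\square$

### 3.2 Data-dependent identification error bounds

When $\lambda$ is computed from the data, no excitation condition is required.

**Theorem 5.** *Let Assumption 1 hold, fix $\eta\in(0,1)$ and put $\Lambda=\log(K/\eta)$. If $T\ge\Lambda/2$, then, with probability at least $1-\eta$,*

$$\|\Delta\|\le\frac{4\sqrt{T\Lambda}}{\lambda}.$$

**Proof.** Let $t=\Lambda/(2T)\le1$ and fix any unit vector $v$. From $\lambda\le v^\top Mv$, (3) and Jensen's inequality we obtain

$$\mathbb E\,e^{3t\lambda/8}\le\big(\mathbb E\,e^{tq_1}\big)^T\le2^{tT}\le e^{\Lambda/2}.$$

Multiply (4) by $e^{3t\lambda/8}$, which depends only on $Z$, and take expectations:

$$\mathbb E\exp\Big(\tfrac3{16}\lambda\big(\|\Delta\|^2+\Lambda/T\big)\Big)\le Ke^{\Lambda/2}.$$

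Since $\|\Delta\|^2+\Lambda/T\ge2\|\Delta\|\sqrt{\Lambda/T}$, the exponent on the left exceeds $3\Lambda/2$ whenever $\lambda\|\Delta\|>4\sqrt{T\Lambda}$. By Markov's inequality, this has probability at most $Ke^{-\Lambda}=\eta$. $\square$

### 3.3 Sample complexity of the bilinear identification problem

It remains to substitute the parameters of each experiment and compare constants.

**Theorem 6** (CSAI, Theorem 8)**.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. If $T_i\ge\bar T_i$ for $i=0,\dots,n_u$, then, with probability at least $1-\delta$, the OLS estimates satisfy*

$$\|\hat A-A\|\le\frac{\sigma_w}{\sigma_x}\varepsilon_0,\qquad\|\hat B_i-B_i\|\le\frac{\sigma_w}{\sigma_x}\varepsilon_i,\qquad\|[\hat B_0]_i-[B_0]_i\|\le\sigma_w\varepsilon_i \tag{6}$$

*for all $i=1,\dots,n_u$. This holds for each of the following two choices.*

*(a) A priori bounds, under (1) with $\kappa=1$ and with $L=\log(4n_u9^n/\delta)$:*

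$$
\begin{aligned}
\varepsilon_0&=16\sqrt{\frac{\log(4\cdot9^n/\delta)}{T_0}}, &\qquad \bar T_0&=128\log(8\cdot9^n/\delta),\\[1ex]
\varepsilon_i&=\frac{\frac{4\sqrt{10}}3\sqrt{2T_iL}}{T_i/2-\frac43\sqrt{2T_iL}}, & \bar T_i&=64(3+2\sqrt2)\log(8n_u9^n/\delta).
\end{aligned}
$$

*(b) Data-dependent bounds:*

$$
\begin{aligned}
\varepsilon_0&=\frac{4\sqrt{T_0\log(4\cdot9^n/\delta)}}{\lambda_{\min}(M_0)}, &\qquad \bar T_0&=\tfrac12\log(2\cdot9^n/\delta),\\[1ex]
\varepsilon_i&=\frac{\frac{4\sqrt{10}}3\sqrt{2T_i\log(2n_u9^n/\delta)}}{\lambda_{\min}(M_i)}, & \bar T_i&=\tfrac12\log(2n_u9^{2n}/\delta).
\end{aligned}
$$

*Taken separately, experiment $0$ violates its bound with probability at most $\delta/2$, and each experiment $i\ge1$ with probability at most $\delta/(2n_u)$.*

**Proof.** Up to the factors $\sigma_w/\sigma_x$ and $\sigma_w$, the errors in (6) are submatrices of $\Delta^\top$. By a union bound, it suffices to show $\|\Delta\|\le\varepsilon_i$ in each experiment with the stated failure probability.

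**The linear experiment.** Take $\eta=\delta/2$, and note that $d=n$ and $K=8^n$. Then

$$4^{d+1}/\eta\le8\cdot9^n/\delta,\qquad K/\eta\le2\cdot9^n/\delta,\qquad 320/3\le16^2 .$$

Hence Theorem 4 gives (a) and Theorem 5 gives (b).

**The affine experiments.** Take $\eta=\delta/(2n_u)$, and note that $d=n+1$ and $K=2\cdot8^n$. For (a), Theorem 4 applies because

$$128\log(16\cdot4^n/\eta)\le256\log(4\cdot9^n/\eta)\le\bar T_i .$$

Since $L\ge\log8$, we have $\log(2K/\eta)\le L+\log2\le\frac43L$. Therefore

$$\|\Delta\|\le\sqrt{\frac{1280\,L}{9\,T_i}}=\frac{\frac{4\sqrt{10}}3\sqrt{2T_iL}}{T_i/2}\le\varepsilon_i .$$

The denominator of $\varepsilon_i$ is positive because $T_i\ge256L>128L/9$.

For (b), we have $\Lambda\le\log(9^{2n}/\eta)=2\bar T_i$, so Theorem 5 applies. Its bound is at most $\varepsilon_i$ because $\Lambda\le2\log(9^n/\eta)$ and $4\le4\sqrt{10}/3$. $\square$

### 3.4 Implications for data-driven control

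The residual bound and the two controller designs of CSAI (Proposition 11 and Theorems 13 and 14 there) take (6) as a hypothesis, so they apply unchanged. We do not reprove these robust control results, nor the separate ellipsoidal bounds for Gaussian noise (CSAI, Theorem 9).

The data-dependent bounds do not need (1), so controllers based on them are unaffected by the excitation issue in Remark 2. If a priori guarantees are wanted for anisotropic samples, Theorem 4 provides bounds of the form (6). The example in Remark 2 shows that their growth as $\kappa^{-1/2}$ is unavoidable.

## 4 Conclusion

The a priori and the data-dependent identification error bounds of CSAI follow from the moment estimates (3) and (4), which hold in the same form for linear and affine experiments. The proof retains the original constants and makes the excitation condition explicit. It relies on the independence of regressors and noise, and it therefore does not cover data from a single trajectory.

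## A Technical results for the proofs in Section 3

The first lemma is the Gaussian averaging argument of Hsu et al. (2012), which needs only the even part of the moment generating function.

**Lemma 7.** *Let the random vector $y$ satisfy $\mathbb E\cosh(a^\top y)\le e^{\|a\|^2/2}$ for all $a$, and let $\Pi$ be a fixed orthogonal projector of rank $r$. Then*

$$\mathbb E\exp\big(\tfrac38\,y^\top\Pi y\big)\le2^r.$$

**Proof.** Let $g\sim\mathcal N(0,\frac34\Pi)$ be independent of $y$. Evaluating $\mathbb E\cosh(g^\top y)$ in the two orders of integration gives

$$\mathbb E\exp\big(\tfrac38\,y^\top\Pi y\big)=\mathbb E\cosh(g^\top y)\le\mathbb E\,e^{\|g\|^2/2}=\big(1-\tfrac34\big)^{-r/2}=2^r.\qquad\square$$

The second lemma takes the place of all covering arguments. It uses the nested balls of Zhivotovskiy (2024).

**Lemma 8.** *Every random symmetric matrix $S\in\mathbb R^{k\times k}$ satisfies*

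$$\mathbb E\,e^{\|S\|/2}\le4^k\sup_{\|v\|=1}\mathbb E\,e^{|v^\top Sv|}.$$

**Proof.** Let $h$ be uniform on the unit ball of $\mathbb R^k$ and independent of $S$. Fix $S$, choose a unit vector $v_*$ with $|v_*^\top Sv_*|=\|S\|$, and put $p=(3v_*+h)/4$. Since $h$ is centered,

$$\big|\mathbb E_h\,p^\top Sp\big|=\tfrac1{16}\big|9\,v_*^\top Sv_*+\mathbb E_h\,h^\top Sh\big|\ge\tfrac12\|S\|.$$

The vector $p$ is uniform on a ball of radius $1/4$ inside the unit ball, so its density is at most $4^k$ times that of $h$. By Jensen's inequality,

$$e^{\|S\|/2}\le\mathbb E_h\,e^{|p^\top Sp|}\le4^k\,\mathbb E_h\,e^{|h^\top Sh|}.$$

Take the expectation over $S$, exchange the two expectations, and use $\|h\|\le1$. $\square$
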